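# On the duality gap variety of semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The closedness theorem in [12] gives conditions that rule out a duality gap. Here we describe the semidefinite programs for which a gap does occur. We consider real symmetric matrices of order $n\ge3$ and $m$ linearly independent equality constraints, where $2\le m\le N-2$ and $N=n(n+1)/2$. We determine all irreducible components of the Zariski closure of the set of programs with a finite positive gap, with a normal form and the exact dimension of each. The codimension of this set is $(\sqrt m+\sqrt{N-m}-\sqrt N)^2+O(n)$ and is never less than $n+2-\sqrt{2n}$, whereas closedness fails in codimension one. On each component we decide whether the optimal values are generically attained. We also compute the codimension of the set of programs with one finite and one infinite optimal value.

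**Keywords:** closedness theorems, duality gap, semidefinite programming, convex algebraic geometry

## 1 Introduction

A semidefinite program and its dual can both be feasible and still have different optimal values. A standard example (see [10]) is

$$\inf\{X_{22}:\ X_{33}=0,\ X_{22}+2X_{13}=1,\ X\succeq0\}.$$

The first equation forces $X_{13}=0$, so the optimal value is $1$. Every dual slack matrix has a zero in position $(1,1)$. This forces the multiplier of the second equation to vanish, so the dual optimal value is $0$.

Closedness theorems such as the one in [12] exclude this behaviour under regularity conditions. They do not say how much of the set where the conditions fail really consists of programs with a gap. We answer this question for the pair

$$\begin{array}{ll}(P):&\inf\ \langle C,X\rangle,\quad \langle A_i,X\rangle=b_i\ (i=1,\dots,m),\quad X\succeq0,\\[2pt](D):&\sup\ b^Ty,\quad S=C-\sum_i y_iA_i\succeq0.\end{array}$$

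All matrices lie in the space $\mathbb S^n$ of symmetric matrices of order $n$, and $\langle X,Y\rangle=\operatorname{tr}XY$. The $A_i$ are always assumed to be linearly independent. The optimal values are $v_P$ and $v_D$.

We need some notation before stating Theorems 1.1, 1.2 and 1.3. Put

$$t(x):=x(x+1)/2,\qquad N:=t(n),\qquad \ell:=N-m,\qquad x^{\pm}:=\max\{\pm x,0\}.$$

Let $L:=\{A_1,\dots,A_m\}^\perp$, a subspace of dimension $\ell$. The equations of $(P)$ and $(D)$ define affine spaces $X+L$ and $S+L^\perp$. We call the triple $(L,X+L,S+L^\perp)$ an *instance*. If both programs are feasible, then $v_P-v_D$ is the infimum of $\langle X',S'\rangle$ over the positive semidefinite $X'\in X+L$ and $S'\in S+L^\perp$. Let $\mathcal G$ be the semialgebraic set of real instances with

$$-\infty<v_D<v_P<+\infty.$$

We also allow complex symmetric matrices, with the same bilinear form. The complex instances form a vector bundle over a Grassmannian, an irreducible variety of dimension $m\ell+N$. We write $\overline{\mathcal G}$ for the Zariski closure of $\mathcal G$ in it. The data $(A_1,\dots,A_m,b,C)$ form a locally trivial bundle over the instances, with fibre $GL_m\times\mathbb C^m$. So our statements on components and codimensions also hold in the space of data.

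A *congruence* $g\in GL_n$ acts by $Y\mapsto gYg^T$ on the primal side and by $Y\mapsto g^{-T}Yg^{-1}$ on the dual side. Real congruences preserve $\mathcal G$.

A property is *generic* if it holds on a nonempty Zariski open set. We use the theorems on constructible sets and on fibre dimension, together with the following facts ([2], [5]).

– A generic subspace of dimension $k$ meets a given Zariski closed cone of codimension at least $k$ only in $0$.

– A generic subspace of codimension $k$ meets a given subspace of dimension $j$ in a generic subspace of the latter, of dimension $(j-k)^+$.

– (Bertini) If a smooth locally closed subvariety of a vector space is disjoint from a subspace $B$, then a generic subspace of given dimension containing $B$ meets it transversally.

– The symmetric matrices of a given rank form a smooth variety. The annihilator of its tangent space at $Y$ is $\{Y':YY'=0\}$.

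– A semialgebraic set has the same dimension as its Zariski closure. The real points near a smooth real point of an irreducible variety defined over $\mathbb R$ are Zariski dense in it.

The first theorem is a special case of Theorems 4.3 and 4.4 in [12].

**Theorem 1.1.** *Suppose that $(P)$ or $(D)$ is feasible. Then $v_P=v_D$ if the set*

$$\{(\langle A_1,X\rangle,\dots,\langle A_m,X\rangle,\langle C,X\rangle+\mu):X\succeq0,\ \mu\ge0\}$$

*is closed, and also if $X+L$ or $S+L^\perp$ contains a positive definite matrix.*

Pataki [9] characterized the nonclosed linear images of the semidefinite cone. Jiang and Sturmfels [6, Theorem 2] determined the variety that they form.

**Theorem 1.2.** *Let $2\le m\le N-1$. Consider the subspaces $L$ for which the image of the semidefinite cone in $\mathbb S^n/L$ is not closed. Their Zariski closure is a hypersurface. Its irreducible components are indexed by the integers $0<s<n$ with $t(n-s)<m\le N-t(s)$.*

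Less is known about the gap itself. Closedness and the Slater condition hold generically ([3], [4]), so gaps are exceptional. Tunçel and Wolkowicz [11, Theorem 5.7] obtain a gap for suitable $b$ and $C$ when the maximal ranks of the semidefinite matrices in $L$ and $L^\perp$ add up to $n-1$. Pataki [10] gives a normal form for all programs with a gap when $m=2$, and families of examples for larger $m$.

Our main result is the counterpart of Theorem 1.2 for gaps, for every $m$. A *type* is a pair $(r,s)$ of positive integers with $d:=n-r-s\ge1$. Put

$$p:=t(r+d)-m,\qquad q:=t(s+d)-\ell,\qquad\text{so that}\qquad p+q=t(d)-rs.\tag{1}$$

The type is *admissible* if $p\le r$ and $q\le s$.

Split vectors and matrices into blocks of orders $r,d,s$. Let $U:=\operatorname{diag}(I,0,0)$ and $Z:=\operatorname{diag}(0,0,I)$, and define three subspaces of $\mathbb S^n$ by their patterns:

$$F=\begin{pmatrix}*&*&0\\ *&*&0\\0&0&0\end{pmatrix},\qquad G=\begin{pmatrix}0&0&0\\0&*&*\\0&*&*\end{pmatrix},\qquad H=\begin{pmatrix}0&0&*\\0&0&0\\ *&0&0\end{pmatrix}.$$

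A *normal form* of type $(r,s)$ is a tuple $(V,W,L,X,S)$ with $\dim L=\ell$ and

$$\begin{array}{lll}X\in F,&V\in(F+H)\setminus\mathbb CU,&U,V\in L,\\ S\in G,&W\in(G+H)\setminus\mathbb CZ,&Z,W\in L^\perp.\end{array}$$

It defines the instance $(L,X+L,S+L^\perp)$. In terms of data, $A_1=Z$, $A_2=W$, all $A_i$ are orthogonal to $U$ and $V$, $b_i=\langle A_i,X\rangle$ and $C=S$. Let $\mathcal V_{r,s}$ be the Zariski closure of the set of instances congruent to one of these.

**Theorem 1.3.** *Let $n\ge3$ and $2\le m\le N-2$. Then the following statements hold.*

*a) The irreducible components of $\overline{\mathcal G}$ are exactly the varieties $\mathcal V_{r,s}$ of admissible type. Different admissible types give different components.*

*b) For an admissible type,*

$$\operatorname{codim}\mathcal V_{r,s}=3+t(d)+\operatorname{dist}\big(p,[0,t(d)-1]\big)+\operatorname{dist}\big(q,[0,t(d)-1]\big).\tag{2}$$

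*c) Each component $\mathcal V_{r,s}$ has a dense Zariski open subset with the following property. For an instance of $\mathcal G$ in this subset, $v_P$ is attained if and only if $p\le0$ or $d=1$, and $v_D$ is attained if and only if $q\le0$ or $d=1$.*

For all other $n$ and $m$ the set $\mathcal G$ is empty (Lemma 2.1). The theorem describes $\overline{\mathcal G}$; it is not a membership test for $\mathcal G$. The proof does show that a generic real normal form with $X,S\succeq0$ has a finite positive gap.

The partition into three blocks goes back to [11]. The role of the corner block $H$ appears in [10] for $m=2$. The rank argument in Lemma 2.1 is that of [8], and dimension counts with complementary matrices are used in [1], [6], [7]. The main work here is to find which types give components and which are absorbed by others.

In §2 we derive the normal form and its generic properties. §3 contains the proof of Theorem 1.3. In §4 we estimate the codimension of $\mathcal G$ and treat infinite gaps.

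## 2 Normal forms and generic intersections

We write $M:=L^\perp$. There is a symmetry between the two programs. It reverses the order of the blocks and exchanges

$$(L,X,U,V,F,r,m,p)\quad\text{with}\quad(M,S,Z,W,G,s,\ell,q).$$

We use it to obtain the *dual form* of a statement.

Two remarks on real matrices will be needed repeatedly. A positive semidefinite matrix orthogonal to $Z$ lies in $F$, and one orthogonal to $U$ lies in $G$. Also, by the Schur complement criterion,

$$Y\in F,\ Y_{22}\succ0\quad\text{implies}\quad Y+\lambda U\succeq0\text{ for large }\lambda.\tag{3}$$

**Lemma 2.1.** *Every instance in $\mathcal G$ is congruent over $\mathbb R$ to the instance of a real normal form whose type satisfies*

$$t(r)<m,\qquad t(s)<\ell.\tag{4}$$

*In particular, $\mathcal G$ is empty unless $n\ge3$ and $m,\ell\ge2$.*

*Proof.* Let $X$ and $S$ be feasible. By Theorem 1.1 neither affine space contains a positive definite matrix. Separation gives nonzero positive semidefinite matrices $Z\in M\cap X^\perp$ and $U\in L\cap S^\perp$. Choose them with minimal ranks $s$ and $r$. As $\langle U,Z\rangle=0$, we have $UZ=0$, and a real congruence brings them to the form used in §1. Then $X\in F$ and $S\in G$. Since $0<\langle X,S\rangle=\langle X_{22},S_{22}\rangle$, we have $d\ge1$.

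Suppose that the blocks $Y_{22}$, $Y\in L\cap F$, fill $\mathbb S^d$. By (3), for every $\varepsilon>0$ there is then a feasible $X'$ with $X'_{22}=\varepsilon I$. So $\langle X',S\rangle=\varepsilon\operatorname{tr}S_{22}$ can be arbitrarily small, a contradiction.

Hence some nonzero matrix $W_0$ supported on block $22$ lies in $(L\cap F)^\perp=M+F^\perp$. Choose $W\in M\cap(W_0+F^\perp)$. Then $W\in G+H$ and $W_{22}\ne0$. The matrix $V$ is obtained by symmetry.

The matrices supported on block $11$ are orthogonal to $Z$, $W$ and $S$. Those lying in $L$ therefore form a space of dimension at least $t(r)-(m-2)$. If $t(r)\ge m$, this space contains a matrix that is not a multiple of $U$. Subtracting a suitable multiple of $U$ gives a nonzero positive semidefinite matrix in $L\cap S^\perp$ of rank less than $r$. This contradicts the choice of $U$. Thus $t(r)<m$, and by symmetry $t(s)<\ell$. $\square$

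Until the end of §3 we assume $n\ge3$ and $m,\ell\ge2$. The products $\langle U,Z\rangle$, $\langle U,W\rangle$ and $\langle V,Z\rangle$ vanish because of the patterns. So the only equation on $(V,W)$ is

$$\langle V_{22},W_{22}\rangle+2\operatorname{tr}(V_{13}^TW_{13})=0.$$

This quadric has rank $2(t(d)+rs)\ge4$, so it is irreducible, and it has smooth real points. Given $(V,W)$, the subspace $L$ ranges over the Grassmannian of subspaces between $\operatorname{span}(U,V)$ and $\{Z,W\}^\perp$. The matrices $X$ and $S$ range over vector spaces. Hence the normal forms of a given type form an irreducible variety, and $\mathcal V_{r,s}$ is irreducible.

In a generic normal form, $V_{13},W_{13},V_{22},W_{22}$ are nonzero, $X_{22}$ and $S_{22}$ are nonsingular, and

$$\langle X,W\rangle\ne0,\qquad\langle V,S\rangle\ne0.\tag{5}$$

In particular $X\notin L$ and $S\notin M$. Put $\hat L:=L+\mathbb CX$ and $\hat M:=M+\mathbb CS$. These two spaces depend only on the instance.

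**Lemma 2.2.** *Fix a generic pair $(V,W)$, and let $L$ and $X$ be generic.*

*a) $L\cap F$ is a generic subspace of dimension $p^++1$ between $\mathbb CU$ and $F\cap W^\perp$.*

*b) $\dim\,(L\cap(F+H))=2+(p+rs-1)^+$.*

*c) $\hat L\cap F$ is a generic subspace of dimension $p^++2$ between $\mathbb CU$ and $F$.*

*d) If a generic $X$ is also fixed, then $\hat L$ is a generic subspace of dimension $\ell+1$ between $\operatorname{span}(U,V,X)$ and $Z^\perp$.*

*Proof.* The image of $L$ in $\{Z,W\}^\perp/\operatorname{span}(U,V)$ is a generic subspace of codimension $m-2$. As $V\notin F$, the space $(F\cap W^\perp)/\mathbb CU$ embeds in this quotient, and it has dimension $m+p-2$. The image of $(F+H)\cap W^\perp$ has dimension $m+p+rs-3$. This proves a) and b).

We have $\hat L\cap F=(L\cap F)+\mathbb CX$. Every subspace of $F$ not contained in $W^\perp$ is the sum of a line and its intersection with $W^\perp$. So a) implies c). Finally, by (5) the map $L\mapsto\hat L$ has the inverse $\hat L\mapsto\hat L\cap W^\perp$, which proves d). $\square$

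The admissibility conditions come from the cone

$$\mathcal Y:=\{Y\in F:\ Ye=0\text{ for some }e=(0,e_2,0)\ne0\}.$$

For fixed $e$, the equation $Ye=0$ imposes $r+d$ independent conditions. The vector $e$ ranges over a projective space of dimension $d-1$, and a generic solution $Y$ determines $e$ up to scale. So $\mathcal Y$ is closed and irreducible, of codimension $r+1$ in $F$. Also $\mathcal Y+\mathbb CU=\mathcal Y$. Allowing an arbitrary third block in $e$, with $e_2\neq0$, gives the same set. We define $\mathcal Y'\subseteq G$ by symmetry.

**Lemma 2.3.** *A generic normal form of admissible type has the following properties and their dual forms.*

*a) $\hat L\cap\mathcal Y=\mathbb CU$.*

*b) If $Y\in\hat L$, $0\ne Z'\in\hat L^\perp$ and $YZ'=0$, then $Y\in F\cup\operatorname{span}(U,V,X)$.*

*c) If $W_{22}+\lambda S_{22}=0$, $Y\in L\cap F$ and $Y(W+\lambda S)=0$, then $Y=0$.*

*Proof.* a) By Lemma 2.2 c), $(\hat L\cap F)/\mathbb CU$ is a generic subspace of $F/\mathbb CU$ of dimension $p^++1\le r+1$. The cone $\mathcal Y/\mathbb CU$ has codimension $r+1$.

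b) The equation $YZ=0$ is equivalent to $Y\in F$. So outside $F$ the variety of matrices of any fixed rank meets the hyperplane $Z^\perp$ transversally. Apply Bertini's theorem inside $Z^\perp$, using Lemma 2.2 d). It follows that $\hat L$ meets each rank variety transversally in $\mathbb S^n$ outside $F\cup\operatorname{span}(U,V,X)$. The matrix $Z'$ shows that the intersection is not transversal at $Y$.

c) Fix $V,W,S$. At most one $\lambda$ satisfies the first equation. For this $\lambda$, choose a column $f$ of $W+\lambda S$ with $f_1\ne0$, which is possible as $W_{13}\ne0$. The map $Y\mapsto Yf$ sends the subspace $\{Y\in F:Y_{22}=0\}$ of $F\cap W^\perp$ onto $\mathbb C^{r+d}\times\{0\}$, and $Uf\ne0$. Hence the kernel of this map on $F\cap W^\perp$ embeds in $(F\cap W^\perp)/\mathbb CU$ with codimension $r+d-1\ge p^+$. By Lemma 2.2 a) the kernel meets $L\cap F$ only in $0$. $\square$

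## 3 Proof of the main theorem

The proof of Theorem 1.3 has five steps. In Steps 1 and 2 we show that $\overline{\mathcal G}$ is the union of the $\mathcal V_{r,s}$ of admissible type.

**1.** We prove that $\mathcal V_{r,s}\subseteq\overline{\mathcal G}$ for every type. Consider a generic real normal form with $X,S\succeq0$, so that $X_{22},S_{22}\succ0$. In this step all spaces are real. Put

$$\mathcal P:=\{Y_{22}:Y\in L\cap F\},\qquad\mathcal Q:=\{Y_{22}:Y\in M\cap G\}.$$

These subspaces of $\mathbb S^d$ are orthogonal to each other. Both are proper, as $\mathcal P\perp W_{22}$ and $\mathcal Q\perp V_{22}$. Lemma 2.2 a) gives $\dim\mathcal P\le p^+$ and $\dim\mathcal Q\le q^+$. So one of the two spaces is zero unless $p,q>0$, and in that case (1) applies. In every case

$$\dim\mathcal P+\dim\mathcal Q<t(d).\tag{6}$$

The gap is at least the infimum of $\langle Y,Y'\rangle$ over the positive semidefinite $Y\in X_{22}+\mathcal P$ and $Y'\in S_{22}+\mathcal Q$. For such pairs

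$$\langle Y,Y'\rangle=\langle Y,S_{22}\rangle+\langle X_{22},Y'\rangle-\langle X_{22},S_{22}\rangle.$$

So the sublevel sets are compact, and the infimum is attained. If it is zero, then

$$(X_{22},S_{22})\in\{(Y,Y'):Y,Y'\succeq0,\ YY'=0\}+\mathcal P\times\mathcal Q.$$

The first set on the right has dimension $t(d)$, since $(Y,Y')\mapsto Y-Y'$ maps it bijectively onto $\mathbb S^d$. By (6) the sum has dimension less than $2t(d)$. Thus the infimum vanishes only on a semialgebraic set of normal forms of positive codimension.

It follows that a generic real normal form with $X,S\succeq0$ gives an instance in $\mathcal G$. Such normal forms are Zariski dense among all normal forms of the type, and $GL_n(\mathbb R)$ is Zariski dense in $GL_n(\mathbb C)$. This proves the inclusion.

**2.** Suppose that a type $(r,s)$ satisfies (4) and is not admissible. We prove that $\mathcal V_{r,s}$ is contained in $\mathcal V_{r,s+1}$ or in $\mathcal V_{r+1,s}$, where the new pair is again a type satisfying (4).

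By symmetry assume $p\ge r+1$. If $d=1$, then (4) would give $p=t(r)+r+1-m\le r$. So $d\ge2$. We may assume in addition that

$$p+rs\ge d+1.\tag{7}$$

Indeed, otherwise $d\ge p+rs\ge s+2\ge3$, and (1) gives $q\ge t(d)-d\ge d$. Then $q\ge s+1$ and $q+rs\ge d+1$, and we exchange the two programs.

Fix a generic pair $(V,W)$. As $d\ge2$, the singular matrices span $\mathbb S^d$, so $\mathcal Y\not\subseteq W^\perp$. Let $T$ be the tangent space of $\mathcal Y$ at a smooth point outside $W^\perp$. It contains that point and $U$. Hence $T\cap W^\perp$ contains $U$ and has codimension $r+1\le p$ in $F\cap W^\perp$. By Lemma 2.2 a), $T+(L\cap F)=F$ for generic $L$. Therefore the addition map $\mathcal Y\times(L\cap F)\to F$ is dominant.

So in a generic normal form we can replace $X$ by an element of $\mathcal Y$ without changing the instance. After a congruence on the middle block, $Xe=0$, where $e$ is the last unit vector of that block. Move this coordinate to the third block, and let $F',G',H'$ be the pattern spaces of type $(r,s+1)$. Then

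$$X\in F',\qquad S\in G'=G,\qquad W\in G'+H'.$$

The space $F'+H'$ has codimension $d$ in $F+H$. By (7) and Lemma 2.2 b), there is a matrix $V'\in L\cap(F'+H')$ outside $\mathbb CU$.

Take a basis $Z,W,A_3,\dots,A_m$ of $M$. Replace $Z$ by $Z+\varepsilon ee^T$, and let $L_\varepsilon$ be the annihilator of the resulting matrices. As $ee^T$ is orthogonal to $U$ and $V'$, we have $U,V'\in L_\varepsilon$. For small $\varepsilon\ne0$, rescaling the coordinate $e$ turns $(V',W,L_\varepsilon,X,S)$ into a normal form of type $(r,s+1)$. Letting $\varepsilon\to0$ gives $\mathcal V_{r,s}\subseteq\mathcal V_{r,s+1}$. The new type satisfies (4), since (1) and (7) give

$$\ell=t(s)+sd+p+rs\ge t(s)+s+d+1>t(s+1).$$

Each such move decreases $d$, so after finitely many moves we reach an admissible type. Together with Lemma 2.1 and Step 1, this shows that $\overline{\mathcal G}$ is the union of the $\mathcal V_{r,s}$ of admissible type. Admissible types exist, because the type $(1,1)$ satisfies (4).

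In Steps 3–5 the type $(r,s)$ is admissible. We first recover the type from a generic instance.

**3.** Consider an instance with $X\notin L$ and $S\notin M$. A *frame* of it consists of subspaces $R\subseteq E\subseteq\mathbb C^n$ and nonzero matrices $U'\in\hat M^\perp$, $Z'\in\hat L^\perp$, taken up to scale, such that

$$\operatorname{Im}U'\subseteq R,\qquad Z'E=0,$$

$$\dim\{Y\in\hat L:\operatorname{Im}Y\subseteq E\}\ge2,\qquad\dim\{Y\in\hat M:YR=0\}\ge2.\tag{8}$$

If the instance comes from a normal form, it has the *standard frame* $(R_0,E_0,U,Z)$. Here $R_0$ is spanned by the first block of coordinates and $E_0$ by the first two blocks. Condition (8) holds because of the pairs $U,X$ and $Z,S$.

We claim that a generic normal form of type $(r,s)$ has no other frame. Let $(R,E,U',Z')$ be one. Then $U'\in L$ and $U'Z'=0$. By Lemma 2.3 b), $U'$ lies in $F$ or in $\operatorname{span}(U,V,X)$. In the second case, pairing $U'$ with $W$ and then with $S$ shows, by (5), that $U'\in\mathbb CU$. So $U'\in L\cap F$ in both cases.

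Suppose that $U'\notin\mathbb CU$. By Lemma 2.3 a), $U'\notin\mathcal Y$. Thus

$$U'e=0,\ e_1=0\quad\text{implies}\quad e_2=0.\tag{9}$$

By (8) there is a matrix $S'\in\hat M\setminus\mathbb CZ$ with $U'S'=0$. The dual form of Lemma 2.3 b) gives

$$S'\in G\cup\operatorname{span}(Z,W,S)\subseteq G+H.$$

Applying (9) to the middle columns of $S'$ gives $S'_{22}=0$. There are two cases.

– If $S'\in G$, then (9) also applies to the last $s$ columns and gives $S'_{23}=0$. So $S'\in\hat M\cap\mathcal Y'=\mathbb CZ$, a contradiction.

– If $S'\notin G$, then after scaling $S'=W+\lambda S+\mu Z$ with $W_{22}+\lambda S_{22}=0$. As $U'Z=0$, we get $U'(W+\lambda S)=0$. This contradicts Lemma 2.3 c).

Hence $U'\in\mathbb CU$, and by symmetry $Z'\in\mathbb CZ$. It follows that $R_0\subseteq R\subseteq E\subseteq E_0$. If $E\ne E_0$, some vector $e=(0,e_2,0)\ne0$ satisfies $e^TE=0$. The first space in (8) then lies in $\hat L\cap\mathcal Y=\mathbb CU$, which is impossible. So $E=E_0$, and by symmetry $R=R_0$. The claim is proved.

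Now let $(r',s')$ be any other type. The tuples $(R,E,U',Z')$ with $\dim R=r'$ and $\dim E=n-s'$ range over a projective variety, and the conditions on a frame are closed. So, among the instances with $X\notin L$ and $S\notin M$, those with such a frame form a closed set. This set is invariant under congruences, and therefore contains every point of $\mathcal V_{r',s'}$ with $X\notin L$ and $S\notin M$. By the claim, $\mathcal V_{r,s}\not\subseteq\mathcal V_{r',s'}$. This completes the proof of a).

**4.** We compute the dimension. The orbit of the pair of lines $(\mathbb CU,\mathbb CZ)$ consists of all pairs of lines spanned by matrices of ranks $r$ and $s$ with product zero. Such a pair is given by a flag and two nonsingular forms up to scale. So the orbit has dimension

$$rd+rs+ds+t(r)+t(s)-2=N-t(d)-2.\tag{10}$$

Let $\Gamma$ be the stabilizer of the pair. It preserves $F$ and $F+H=F+G^\perp$ on the primal side, and $G$ and $G+H=G+F^\perp$ on the dual side. So it preserves the set $\mathcal N$ of instances defined by normal forms of type $(r,s)$. By Step 3, a congruence that takes a generic element of $\mathcal N$ into $\mathcal N$ lies in $\Gamma$. Hence

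$$\dim\mathcal V_{r,s}=N-t(d)-2+\dim\mathcal N.$$

Put $i:=p+rs-1$ and $j:=q+rs-1$. The planes $\operatorname{span}(U,V)$ and $\operatorname{span}(Z,W)$ range over projective spaces of dimensions $m-1+i$ and $\ell-1+j$, subject to one equation. Given the planes, $L$ has $(m-2)(\ell-2)$ parameters. In total this is $(m-1)(\ell-1)+i+j$. By Lemma 2.2 b), the planes belonging to a generic such $L$ have $i^++j^+$ parameters. So the subspaces $L$ form a set of dimension

$$(m-1)(\ell-1)-i^--j^-.$$

By Lemma 2.2 a), the class $X+L$ has $\dim F-(p^++1)=m-1-p^-$ parameters. By symmetry, $S+M$ has $\ell-1-q^-$. Adding up,

$$\dim\mathcal V_{r,s}=m\ell+N-3-t(d)-(p^-+j^-)-(q^-+i^-).$$

By (1), $j=t(d)-1-p$ and $i=t(d)-1-q$. So the two brackets are the distances in (2), and b) is proved.

**5.** The instances congruent to those of generic normal forms contain a dense open subset of $\mathcal V_{r,s}$. Take an instance of $\mathcal G$ in this subset, and bring it to real normal form by Lemma 2.1. By Step 3 this normal form has type $(r,s)$, and its instance differs from that of a generic normal form by an element of $\Gamma$.

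The property $\hat L\cap\mathcal Y=\mathbb CU$ is invariant under $\Gamma$, so our instance has it. The property $S\perp L\cap F$ is also invariant under $\Gamma$. For a generic normal form it holds exactly when $Y_{22}=0$ for all $Y\in L\cap F$. The middle blocks of $F\cap W^\perp$ form a space of dimension $t(d)-1$. So by Lemma 2.2 a) the property holds exactly when $p\le0$ or $d=1$.

Up to a constant, the primal objective is $\langle X',S\rangle$, and all feasible $X'$ lie in $X+(L\cap F)$. If $S\perp L\cap F$, then every feasible point is optimal.

Otherwise choose a real $Y\in L\cap F$ with $\langle Y,S\rangle<0$, and let $X'$ be feasible. If $X'_{22}$ were singular, positive semidefiniteness would give $X'\in\hat L\cap\mathcal Y\subseteq L$, contrary to $X\notin L$. So $X'_{22}\succ0$. By (3), $X'+\varepsilon Y+\lambda U$ is feasible for small $\varepsilon>0$ and large $\lambda$, and it has a smaller objective value. Thus $v_P$ is not attained. The statement on $v_D$ follows by symmetry. This proves c). $\square$

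As an illustration let $n=4$ and $m=5$. There are three components. The types $(1,2)$ and $(2,1)$ have codimension $7$. The type $(1,1)$ has $d=2$, $p=q=1$ and codimension $6$. So in this size, outside a subset of $\mathcal G$ of smaller dimension, neither optimal value is attained. For $m=2$, in contrast, both values are attained on all of $\mathcal G$ [10, Corollary 1].

## 4 Codimension theorems

Let $\kappa(n,m)$ be the codimension of $\mathcal G$. By Theorem 1.3 it is the minimum of (2) over the admissible types. The first values are as follows.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\kappa(3,m)$ | 6 | 4 | 6 | | | | |
| $\kappa(4,m)$ | 7 | 5 | 5 | 6 | 5 | 5 | 7 |

Define positive real numbers $\alpha,\beta$ by $t(\alpha)=m$ and $t(\beta)=\ell$, and put $w:=\alpha+\beta-n$. Then $w>0$, as $t(\alpha+\beta)>t(\alpha)+t(\beta)=t(n)$. The number $w$ is the length of the Pataki range $[n-\beta,\alpha]$, which contains the rank of the optimal solution of a generic solvable program ([1], [7], [8]).

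**Theorem 4.1.** *Let $n\ge3$ and $2\le m\le N-2$.*

*a) We have $t(w)+3\le\kappa(n,m)\le t(w)+2n+1$. Consequently, uniformly in $m$,*

$$\kappa(n,m)=\big(\sqrt m+\sqrt{N-m}-\sqrt N\big)^2+O(n).$$

*b) We have*

$$\kappa(n,m)\ \ge\ \kappa(n,n)\ =\ 3+\min_{d=1,2,\dots}\max\{t(d),\,n-1-d\}\ \ge\ n+2-\sqrt{2n}.$$

*Proof.* For every type, the right side of (2) is at least $3+\varphi$, where $\varphi:=t(d)+p^-+q^-$.

a) Put $x:=(\alpha-r-d)^+$ and $y:=(\beta-s-d)^+$. Then $w\le d+x+y$, and $x\le s$ as $\alpha\le n$. By the convexity of $t$,

$$t(d+x)-t(d)\le t(r+d+x)-t(r+d)=p^-,$$

$$t(d+x+y)-t(d+x)\le t(s+d+y)-t(s+d)=q^-.$$

Adding these inequalities gives $t(w)\le\varphi$, which is the lower bound.

For the upper bound put $a:=\lfloor\alpha\rfloor$ and $a':=\lfloor\beta\rfloor$. Both lie between $1$ and $n-1$. If $a+a'>n$, the type $(n-a',n-a)$ has $d\le w$, $-a\le p\le0$ and $-a'\le q\le0$. It is admissible, and its codimension is at most $3+t(w)+2(n-1)$.

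If $a+a'\le n$, we use

$$t(n)=m+\ell\le t(a)+a+t(a')+a'=t(a+a')+1-(a-1)(a'-1).$$

This forces $a+a'=n$ and $(a-1)(a'-1)\le1$. So $m=2$, or $\ell=2$, or $(n,m)=(4,5)$. For $m=2$ the type $(1,n-2)$ is admissible and has codimension $n+3$. The case $\ell=2$ is symmetric, and $\kappa(4,5)=6$. The upper bound holds in all three cases.

The asymptotic formula follows from $w=\sqrt{2m}+\sqrt{2\ell}-\sqrt{2N}+O(1)$.

b) We have $\varphi\ge t(d)$, and (1) gives $\varphi\ge t(d)-p-q=rs\ge n-1-d$. So $\kappa(n,m)$ is at least the middle expression in b).

Now let $m=n$, and let $d$ be the largest positive integer with $t(d)\le n-d$. Then $(r,s)=(1,n-1-d)$ is a type, with $q=0$ and $p=t(d)-s\le1$. Also, $p=1$ can occur only for $d\ge2$. So the type is admissible, with codimension $3+\max\{t(d),n-1-d\}$. This maximum is at most $n-d$. For any other positive integer in place of $d$, the maximum is at least $n-d$. This proves the equality.

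For the last inequality, note that $t(d)>n$ if $d>\sqrt{2n}$, and $n-1-d\ge n-1-\sqrt{2n}$ otherwise. $\square$

For $m$ near $N/2$, a finite gap therefore requires about $(\sqrt2-1)^2N\approx0.17N$ independent conditions on the data. By Theorem 1.2, the failure of closedness requires one.

Infinite gaps follow a different rule.

**Theorem 4.2.** *Let $1\le m\le N-2$. The real instances for which $v_P$ is finite and $(D)$ is infeasible form a semialgebraic set of codimension*

$$3+\min\{|m-t(a)|:\ a=1,\dots,n-1\}.$$

*For $v_D$ finite and $(P)$ infeasible, the same formula holds with $N-m$ in place of $m$.*

*Proof.* By symmetry it is enough to prove the first statement. We work over $\mathbb R$ and now allow $d=0$. Formula (10) remains valid.

Take such an instance. By Theorem 1.1 and separation, there are nonzero positive semidefinite matrices $Z\in M\cap X^\perp$ and $U\in L$ with $\langle U,S\rangle\le0$. As $v_P$ is finite, $S$ lies in the dual of the cone $\{Y\in L:Y\succeq0\}$. So $\langle U,S\rangle=0$, and $S$ lies on the boundary of this dual cone. For fixed $L$, the class $S+M$ therefore has at most $\ell-1$ parameters. Bring $U,Z$ to the form used in §1, and put $a:=n-s$.

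We bound the dimension in two ways.

– The lines through $U$ and $Z$ have at most $N-2$ parameters. Then $L$ has $(m-1)(\ell-1)$, and $X+L$ has at most $t(a)-1$. So the codimension is at least $3+m-t(a)$.

– The line through $Z$ alone has $N-t(a)-1$ parameters. Then $L\subseteq Z^\perp$ has $\ell(m-1)$, and $X+L$ has at most $m-1$. So the codimension is at least $3+t(a)-m$.

This proves the lower bound on the codimension.

For the converse, let $r$ be the largest integer with $t(r)\le m$. The minimum in the theorem is attained at $a=r$, or at $a=r+1$ if $r+1<n$. Put $d:=a-r$ and $s:=n-a$. Choose $L$ generic with $U\in L\subseteq Z^\perp$, and choose a positive semidefinite $X\in F$ of rank $a$. As $t(r)\le m$, the only matrices of $L$ supported on block $11$ are the multiples of $U$. We will take $S\perp U$, so that $(D)$ is infeasible whenever $S\notin G+M$.

First let $d=0$. Then $t(s)<\ell$. For $s=1$ this holds as $\ell\ge2$, and for $s\ge2$ it follows from $\ell\ge t(s)+r(s-1)$. So $M\cap G=\mathbb RZ$, and $G+M$ is a proper subspace of $U^\perp$. Take any $S\in U^\perp\setminus(G+M)$. The primal objective is constant on the feasible set, which lies in $X+\mathbb RU$. The classes of $X$ and $S$ have $t(a)-1$ and $\ell-1$ parameters.

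Next let $d=1$. Then $p=t(a)-m\ge1$ and $\dim(G+H)=\ell-p+1$, so $M\cap(G+H)=\mathbb RZ$. Take any $S\in G+H$ with $S_{22}>0$ and $S_{13}\ne0$. Then $S\notin G+M$, and $\langle X',S\rangle=X'_{22}S_{22}\ge0$ on the primal feasible set. The classes of $X$ and $S$ have $m-1$ and $\ell-p$ parameters.

In both cases a positive semidefinite matrix in $M\cap X^\perp$ is supported on block $33$, so it is a multiple of $Z$. A positive semidefinite matrix in $L\cap S^\perp$ is supported on block $11$, so it is a multiple of $U$. Thus the instance determines the two lines, and congruences add the $N-t(d)-2$ parameters of (10). Together with the $(m-1)(\ell-1)$ parameters of $L$, we obtain a set of dimension $m\ell+N-3-|m-t(a)|$. $\square$

We close with an open problem. The hypersurfaces in Theorem 1.2 have the algebraic degrees of semidefinite programming ([6], [7]). It would be interesting to find the degrees of the components $\mathcal V_{r,s}$, and to extend Theorem 1.3 to products of semidefinite and polyhedral cones.

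**Conclusion.** For programs over one real semidefinite cone with independent equality constraints, we determined the irreducible components of the variety of finite duality gaps, their dimensions, and their generic attainment properties. The codimension of the variety is governed by the length of the Pataki range. It grows at least linearly with the order of the matrices, so closedness conditions are far from necessary for the absence of a finite gap. The codimension for infinite gaps is governed by the distance of $m$, or of $N-m$, from the triangular numbers.

## References

[1] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Program. 77 (1997), 111–128.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry*, Springer-Verlag, Berlin, 1998.

[3] J. M. Borwein and W. B. Moors, *Stability of closedness of convex cones under linear mappings*, J. Convex Anal. 16 (2009), 699–705.

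[4] M. Dür, B. Jargalsaikhan and G. Still, *Genericity results in linear conic programming – a tour d'horizon*, Math. Oper. Res. 42 (2017), 77–94.

[5] J. Harris, *Algebraic geometry: a first course*, Springer-Verlag, New York, 1992.

[6] Y. Jiang and B. Sturmfels, *Bad projections of the PSD cone*, Collect. Math. 72 (2021), 261–280; arXiv:2006.09956.

[7] J. Nie, K. Ranestad and B. Sturmfels, *The algebraic degree of semidefinite programming*, Math. Program. 122 (2010), 379–405.

[8] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res. 23 (1998), 339–358.

[9] G. Pataki, *Bad semidefinite programs: they all look the same*, SIAM J. Optim. 27 (2017), 146–172.

[10] G. Pataki, *On positive duality gaps in semidefinite programming*, arXiv:1812.11796.

[11] L. Tunçel and H. Wolkowicz, *Strong duality and minimal representations for cone optimization*, Comput. Optim. Appl. 53 (2012), 619–648.

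[12] M. Ujvári, *On a closedness theorem*, Operations Research Report 2005-01, Eötvös Loránd University, Budapest, 2005.
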